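# DITTO: Differentially Private Imitation, Turn by Turn, of Any Offline Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Answering queries under differential privacy can be exponentially harder online than offline. Recent work proposes two resources for narrowing this gap: random arrival order and predictions of the workload. We prove that either one closes it, provided the prediction is a random sample of the workload.

Our mechanism, *DITTO*, turns an arbitrary offline private mechanism into an online one. The queries may be any bounded real-valued functions of the dataset. For constant $\varepsilon$, on every workload and dataset, DITTO matches the offline maximum error and total squared error up to polylogarithmic losses in error, in $\varepsilon$ and in $\log(1/\delta)$. Nothing depends on the size of the data universe, and privacy holds for arbitrary predictions and adaptive queries. In particular, the queries behind the known exponential separation can be answered in random order $2^{n^{\Omega(1)}}$ times on $n$ records, against $O(n^2)$ times in worst-case order. The reduction is information-theoretic and is not computationally efficient.

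## 1 Introduction

A curator who publishes statistics under **differential privacy (DP)** does best when told the queries in advance. It can then correlate noise across queries, as the Matrix Mechanism does (Li et al., 2010), or merge records that no query distinguishes. An interactive system must commit to each answer before seeing the next query. Bun, Steinke and Ullman (2017) showed how much this can cost. They gave a family of counting queries of which $2^{\Omega(\sqrt n)}$ can be answered offline on $n$ records, but only $O(n^2)$ online.

Motivated by this separation, Mundra, Sealfon, Sun and Liu (2026) study streams that arrive in random order and come with a predicted query set. Their mechanism LAPRAS runs the Matrix Mechanism on the predictions and adds independent noise to the $b$ unpredicted queries. When every prediction occurs in the stream, its total squared error is a constant times that of the offline Matrix Mechanism, plus $O(b^3\ln(1/\delta)/\varepsilon^2)$.

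This leaves open whether the separation survives under such assumptions. LAPRAS benefits only from queries predicted verbatim. Its benchmark can also be far from optimal on small datasets, which is where the separation occurs.

We answer the question with a general reduction, **DITTO**. It runs an offline mechanism on sample queries. When a new query arrives, DITTO computes the posterior probability that this query was in the batch, and the answer it would have received. We show that these probabilities are stable enough to be released for the whole stream.

Suppose there are $S$ queries with values in $[-R,R]$, and let $L=\varepsilon^{-1}\ln(100nSR/\delta)$. Our contributions are:

- **Random order suffices.** Without predictions, an $(\varepsilon,\delta)$-DP online mechanism competes with any offline mechanism of privacy $(L^{-O(1)},e^{-L^{O(1)}})$. It loses a factor $O(\log SR)$ in maximum error and a polylogarithmic factor in total squared error (Theorem 4.8 and Corollary 5.1).

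- **A sample suffices in any order.** Given a random $p$-fraction of the workload, the other queries may arrive in an adaptively chosen order (Theorem 4.7). No query in the stream needs to have been predicted.

- **No structure is needed.** The results cover nonlinear queries and every dataset size. The comparison is made on the same dataset, so DITTO also inherits data-dependent accuracy.

- **The sampling rate has a tight privacy cost.** Rate $p$ costs a factor $\sqrt p$ in the offline privacy parameter, and this exponent cannot be improved (Proposition 5.3).

## 2 Related Works

Private Multiplicative Weights (Hardt and Rothblum, 2010) answers linear queries online with worst-case error that depends on $\log|\mathcal X|$, where $\mathcal X$ is the universe. Nikolov, Tang and Ullman (2026) match the offline factorization mechanism up to factors that include $\log^3|\mathcal X|$. That benchmark is near-optimal for large datasets (Edmonds et al., 2020). For small datasets their bound remains polynomially above the offline lower bound. Nikolov and Tang (2026) extend the large-dataset result to adaptive queries, and show that a factor of about $\sqrt{\log|\mathcal X|}$ is necessary.

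These results allow worst-case order and need no sample, but they concern linear queries. They do not narrow the exponential separation, whose hard instances have $\log|\mathcal X|\ge S$. For classification, public samples and stochastic queries are known to help private learning and prediction (Alon et al., 2019; Naor et al., 2023; see also Yan, 2026). We know of no earlier reduction that applies to a general offline mechanism.

Several ingredients come from elsewhere. Adversarial order with a sample is a model of Kaplan, Naori and Raz (2020). Conditioning on a prefix of random length is the pinning technique of Montanari (2008) and Barak et al. (2011). Lemma 4.1 adapts the forward and reverse martingale argument of Aden-Ali et al. (2023). Our wrapper is an online variant of propose-test-release (Dwork and Lei, 2009), using deletion-stable subsets as in Ghazi et al. (2023) and Linder et al. (2025). The main new ingredient is the posterior score of Section 4.1.1 and its analysis.

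## 3 Privacy Tools

A dataset is $D\in\mathcal X^n$, where $\mathcal X$ may be infinite. Neighboring datasets differ in one record.

**Definition 3.1 (Differential Privacy).** Two distributions are *$(\varepsilon,\delta)$-indistinguishable* if each gives every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A mechanism is *$(\varepsilon,\delta)$-DP* if its outputs on neighboring datasets are $(\varepsilon,\delta)$-indistinguishable. For an interactive mechanism, this must hold for the view of every adaptive analyst.

**Theorem 3.2 (Basic Properties; Dwork and Roth, 2014).** Post-processing preserves DP, and privacy parameters add under sequential composition. On datasets differing in at most $h$ records, the outputs of an $(\varepsilon,\delta)$-DP mechanism are $(h\varepsilon,he^{h\varepsilon}\delta)$-indistinguishable.

**Theorem 3.3 (AboveThreshold; Dwork and Roth, 2014).** Fix a threshold $\theta_0$ and functions $g_1,\dots,g_T$ of sensitivity 1. Draw $\theta\sim\mathrm{Lap}(4/\varepsilon)$ and $\xi_t\sim\mathrm{Lap}(8/\varepsilon)$ independently. Releasing the first $t$ with $g_t(D)+\xi_t\ge\theta_0+\theta$, or $\infty$ if there is none, is $(\varepsilon/2,0)$-DP.

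**Theorem 3.4 (Fully Adaptive Composition; Whitehouse et al., 2023; Bun and Steinke, 2016).** Fix two inputs $D,D'$ and an adaptive process with a bounded number of releases. Suppose at most $k$ releases are calls to $(\varepsilon_0,\delta_0)$-DP mechanisms, and the others are Gaussian with covariance $\varsigma^2I$. Suppose that along every transcript, the Gaussian means $v_t,v_t'$ under the two inputs satisfy $\sum_t\|v_t-v'_t\|_2^2\le G^2$. Put $\zeta=k\varepsilon_0^2/2+G^2/(2\varsigma^2)$. Then for every $\beta\in(0,1)$ the two transcript laws are $(\zeta+2\sqrt{\zeta\ln(1/\beta)},\,\beta+k\delta_0)$-indistinguishable.

This is the filter for approximate concentrated DP, applied to the input space $\{D,D'\}$.

**Theorem 3.5 (Online–Offline Separation; Bun, Steinke and Ullman, 2017, Theorems 3.2 and 3.5).** For large $n$ there is a family of *prefix queries*, each a sum of a $\pm1$-valued predicate over the records, that contains a constant query and has the following properties.

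1. For $\alpha,\varepsilon_0\in(0,1/10)$, an $(\varepsilon_0,0)$-DP offline mechanism answers any $\min\{2^{\Omega(\sqrt{\alpha^3\varepsilon_0n})},2^{\Omega(\alpha^3\varepsilon_0n/\log n)}\}$ of them with maximum error $\alpha n$, with probability $0.99$.
2. For some $k=O(n^2)$, no $(1,1/(30n))$-DP online mechanism answers every fixed sequence of $k$ of them with maximum error $n/100$, with probability $0.99$.

**Definition 3.6 (Offline Mechanism and Error Profile).** A *query* is any function $q:\mathcal X^n\to[-R,R]$, where $R$ is a positive integer. An *$(\varepsilon_0,\delta_0)$-DP offline mechanism* $\mathcal M$ takes a finite query set $W$ and outputs $\mathcal M(W,D)\in[-R,R]^W$. It is $(\varepsilon_0,\delta_0)$-DP in $D$ for each $W$. Its *error profile* on a workload $Q$ and dataset $D$ is

$$\nu(\alpha)=\max_{W\subseteq Q}\ \mathbb E\,\#\{q\in W:\ |\mathcal M(W,D)_q-q(D)|>\alpha\}.$$

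Copies of a query count as distinct elements. By shuffling them first, we may assume that $\mathcal M$ treats them symmetrically.

**Definition 3.7 (Private Online Query Answering).** A dataset $D$ and an unknown workload $Q$ of at most $S$ queries are fixed in advance. Each query must be answered on arrival.

- In the *random-order model*, $Q$ arrives in uniformly random order.
- In the *sample model with rate $p\in[1/S,1]$*, the mechanism first receives a uniformly random subset $\mathrm P\subseteq Q$ of a fixed size at least $p|Q|$. An analyst then submits any of the queries in $Q\setminus\mathrm P$, each at most once, in an adaptively chosen order.

These assumptions apply to accuracy only. Privacy must hold for every $\mathrm P$ and every adaptive stream, with at most $S$ queries in all.

## 4 DITTO

> **Algorithm 1: DITTO (sample model)**
>
> **Input:** dataset $D$, sample $\mathrm P$, offline mechanism $\mathcal M$.
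>
> 1. Start one copy of the wrapper (Section 4.1.2). If it ever halts, answer $0$ from then on.
> 2. Choose disjoint random chunks $\mathrm P_1,\dots,\mathrm P_r\subseteq\mathrm P$, each of size $\lfloor|\mathrm P|/r\rfloor$.
> 3. For each scale $\sigma$ and $\ell=1,\dots,r$:
>    - Pass each query of $\mathrm P_\ell$ through filters $(\sigma,1),\dots,(\sigma,\ell-1)$, stopping when one returns a value.
>    - Train filter $(\sigma,\ell)$ on the queries that received no value (Section 4.1.1).
> 4. When a query $q$ arrives, do the following at each scale $\sigma$:
>    - Pass $q$ through filters $(\sigma,1),\dots,(\sigma,r)$, stopping when one returns a value.
>    - If all abstain and this scale has made fewer than $B$ *reserve calls*, obtain a value by calling $\mathcal M(\{q\},D)$.
> 5. Let $\mathrm{ans}(q)$ be the value from the smallest scale that has one, clipped to $[-R,R]$. If there is none, let $\mathrm{ans}(q)=0$.

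A *filter* either answers a query to precision about $\sigma$ or abstains. We will show that it rarely returns a wrong value. Once $\sigma$ is well above the offline error, it also answers half of the queries that reach it. Logarithmically many filters therefore leave only a few queries for the reserve.

### 4.1 Privacy Budget Allocation

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and put

$$\Lambda=\ln(100nSR/\delta),\qquad L=\Lambda/\varepsilon,\qquad \beta=e^{-10\Lambda}.$$

Let $C$ be a sufficiently large absolute constant. Constants hidden in $O(\cdot)$ in the proofs of Theorems 4.6 and 4.7 do not depend on $C$. Half of $\varepsilon$ pays for the wrapper's halting test. The other half pays for its Gaussian releases and for the calls to $\mathcal M$.

*Table 1: Parameters.*

| Role | Value |
|---|---|
| Privacy required of $\mathcal M$ | $\varepsilon_0=\sqrt p\,L^{-C}$, $\ \delta_0=\exp(-L^C)$ |
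| Scales | $\sigma=2^iK$ for $0\le i\le\lceil\log_2R\rceil$, where $K=1280\ln(3SR)$ |
| Filters per scale | $r=\lceil15\Lambda\rceil$, so there are $F\le32\Lambda^2$ in all |
| Reserve calls per scale | $B=\lceil10^4\Lambda r/p\rceil$ |
| Wrapper | $u=\lceil400L\rceil$, $\ h=2u+1$, $\ \rho=L^{-C/2}$, $\ \varsigma=1/(600\sqrt\Lambda)$ |

#### 4.1.1 Posterior Filters

**Labels.** A filter at scale $\sigma$ draws a uniform shift $s\in[0,1)$ and rounds offline answers to labels in $\Gamma=\{-R,\dots,R\}$:

$$\mathcal A(W,D)_q=\lfloor \mathcal M(W,D)_q/\sigma+s\rfloor .$$

The value $\mathrm{val}(c)=\sigma(c-s)$ is within $\sigma$ of every answer with label $c$.

**Training.** Let $m$ be a quarter of the number of training queries, rounded down. If $m=0$, the filter always abstains. Otherwise it orders them at random, keeps the first $4m$ as $\pi_1,\dots,\pi_{4m}$, and writes $U_j=\{\pi_1,\dots,\pi_j\}$. It obtains $z=\mathcal A(U_{2m},D)$ with one call to $\mathcal M$. The *history* of length $t$ is $H_t=((\pi_i,z_{\pi_i}))_{i\le t}$.

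**Scores.** For a set $U$ of at least $2m$ queries and any dataset $D'$, consider the following experiment. Order $U$ uniformly at random, label its first $2m$ elements with $\mathcal A(\cdot,D')$, and reveal the labeled queries one at a time. Let

$$\Phi_{D'}(q,c\mid U,H)$$

be the probability that the next pair is $(q,c)$, given that the pairs so far form $H$. Set it to $0$ if $H$ has probability zero. Given the batch, its labels and a history of length $t<m$, the next query is uniform over $2m-t$ candidates. Hence

$$\sum_c\Phi_{D'}(q,c\mid U,H)\le 1/m. \tag{1}$$

The *score* of a query $q\notin U_{4m}$ is the function $f_q:\mathcal X^n\to\mathbb R^\Gamma$ given by

$$f_q(D')_c=\frac1{m^2}\sum_{t=0}^{m-1}\ \sum_{j=3m+1}^{4m} m\,\Phi_{D'}\big(q,c\mid U_{j-1}\cup\{q\},H_t\big). \tag{2}$$

The histories in (2) are the ones already released, and they stay fixed as $D'$ varies.

**Answering.** The filter submits $f_q$ to the wrapper and receives $y\in\mathbb R^\Gamma$. It returns $\mathrm{val}(c)$ for the least $c$ with $y_c\ge1/32$, and abstains if there is no such $c$.

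#### 4.1.2 The Wrapper

The scores will be stable only with high probability, and only near the actual dataset. The wrapper turns this into worst-case privacy.

Fix a default record. For $I\subseteq[n]$, let $D_I$ be $D$ with the records in $I$ replaced by the default. After functions $f_1,\dots,f_t$ have been submitted, define

$$d_t(D',D'')^2=\sum_{i\le t}\|f_i(D')-f_i(D'')\|_2^2 .$$

Call $I$ *$t$-stable for $D$* if $d_t(D_J,D_{J'})\le\rho$ for all $J,J'\supseteq I$ of size at most $h$. Let $g_t(D)$ be the least size of a $t$-stable set. Let $\mathcal G_t(D)$ be the family of $t$-stable sets of size at most $u$.

On receiving $f_t$, the wrapper runs the next step of AboveThreshold on $g_t$ with $\theta_0=u/2$, and halts if the threshold is crossed. Otherwise it returns

$$v_t(D)+N(0,\varsigma^2I),\qquad v_t(D)=\frac1{|\mathcal G_t(D)|}\sum_{I\in\mathcal G_t(D)}f_t(D_I),$$

where an empty average is $0$. There are at most $FS$ submissions. By a union bound,

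$$\Pr[\text{some Laplace variable has magnitude at least }u/4]\le(FS+1)e^{-u\varepsilon/32}\le\beta. \tag{3}$$

### 4.2 Theoretical Analysis

The proofs of Lemmas 4.1, 4.4 and 4.5 are in Appendix A.

We first study one filter with a fixed shift. Let $\pi$ be a uniformly random ordering of a set $V$ of $N\ge4m$ queries. Train the filter on its first $4m$ elements, and put $V'=V\setminus U_{4m}$. The indices $t$ and $j$ range as in (2). Conditioned on the set $U_j$, the actual histories have exactly the law of the experiment that defines $\Phi_D(\cdot\mid U_j,\cdot)$.

**Lemma 4.1 (Transfer).** For a function $\varphi(U,H,q)\ge0$, put

$$\mathrm{Out}_t=\sum_j\sum_{q\in V'}\varphi(U_{j-1}\cup\{q\},H_t,q),\qquad \mathrm{In}_t=\sum_j\sum_{q\in U_j\setminus U_t}\varphi(U_j,H_t,q).$$

Then $\mathbb E\,\mathrm{Out}_t\le(N/m)\,\mathbb E\,\mathrm{In}_t$. If $\varphi\le a$, then for each $t$ and $\gamma\in(0,1)$, with probability at least $1-2\gamma$,

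$$\mathrm{Out}_t\le4N\big(\mathrm{In}_t/m+a\ln(1/\gamma)\big).$$

**Lemma 4.2 (Soundness).** For every $Z\subseteq V\times\Gamma$,

$$\mathbb E\sum_{q\in V'}\ \sum_{c:(q,c)\in Z}f_q(D)_c\ \le\ \frac Nm\,\mathbb E\,\#\{i\le m:(\pi_i,z_{\pi_i})\in Z\}.$$

*Proof.* Take $\varphi(U,H,q)=\sum_{c:(q,c)\in Z}\Phi_D(q,c\mid U,H)$. The left side equals $m^{-1}\sum_t\mathbb E\,\mathrm{Out}_t$. Also $\mathbb E\,\mathrm{In}_t=m\Pr[(\pi_{t+1},z_{\pi_{t+1}})\in Z]$. Apply Lemma 4.1. ∎

Accurate labels are nearly determined by the dataset, so they say little about which other queries were in the batch. Most new queries therefore remain plausible members of it. The next lemma makes this precise.

**Lemma 4.3 (Coverage).** Fix $c^*:V\to\Gamma$, and let $\kappa=\mathbb E\,\#\{i\le m:z_{\pi_i}\ne c^*(\pi_i)\}$. Then

$$\mathbb E\,\#\{q\in V':f_q(D)_{c^*(q)}<1/16\}\le320\,\frac Nm\big(\kappa\ln(4m|\Gamma|)+1\big).$$

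*Proof.* Let $\varphi(U,H,q)$ be the indicator of $m\Phi_D(q,c^*(q)\mid U,H)<1/8$. A query counted on the left has $\varphi=1$ for at least half of the pairs $(t,j)$ in (2). By Lemma 4.1, the left side is at most

$$\frac2{m^2}\sum_t\mathbb E\,\mathrm{Out}_t\le\frac{2N}{m^3}\sum_t\mathbb E\,\mathrm{In}_t. \tag{4}$$

Fix $j$ and write $\Phi_t=\Phi_D(\cdot\mid U_j,H_t)$. Compare it with the following distribution on $(U_j\setminus U_t)\times\Gamma$:

$$\Psi_t(q,c)=\frac{\lambda(c\mid q)}{j-t},\qquad\lambda(c\mid q)=\Big(1-\frac1{4m}\Big)\mathbf 1[c=c^*(q)]+\frac1{4m|\Gamma|}.$$

Given $U_j$, the probability of a history of length $m$ is at most that of its query sequence, which is $\prod_t(j-t)^{-1}$. The chain rule therefore gives

$$\sum_t\mathbb E\,\mathrm{KL}(\Phi_t\|\Psi_t)\le\mathbb E\sum_{i\le m}\ln\frac1{\lambda(z_{\pi_i}\mid\pi_i)}\le\kappa\ln(4m|\Gamma|)+1 .$$

We have $\mathrm{KL}(\Phi_t\|\Psi_t)\ge\sum_{q,c}(\sqrt{\Phi_t}-\sqrt{\Psi_t})^2$ and $\Psi_t(q,c^*(q))\ge3/(16m)$. Each $q\in U_j\setminus U_t$ with $\varphi=1$ thus contributes at least $(\sqrt3-\sqrt2)^2/(16m)\ge1/(160m)$ to this sum. Summing over $j$ gives

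$$\sum_t\mathbb E\,\mathrm{In}_t\le160m^2\big(\kappa\ln(4m|\Gamma|)+1\big).$$

Substitute this into (4). ∎

A private batch can distinguish two nearby datasets only by a bounded total amount. Averaging over $t$ spreads that amount across $m$ steps. This bounds the joint sensitivity of the scores of all new queries.

**Lemma 4.4 (Stability).** Fix $D'$. Suppose $\mathcal A(W,D)$ and $\mathcal A(W,D')$ are $(\eta,\delta')$-indistinguishable for every $W$, where $0<\eta\le1/100$. When the filter is trained on $D$, with probability at least $1-3m\gamma-7N\delta'/\eta$,

$$\sum_{q\in V'}\|f_q(D)-f_q(D')\|_2^2\le400\,\eta^2\,\frac Nm\ln\frac2\gamma .$$

**Lemma 4.5 (Wrapper Sensitivity).** For neighbors $D,D'$ and every sequence of submitted functions, $|g_t(D)-g_t(D')|\le1$. Summing over the times when both $\mathcal G_t(D)$ and $\mathcal G_t(D')$ are nonempty,

$$\sum_t\|v_t(D)-v_t(D')\|_2^2\le8\rho^2\big(2u\log_2(n+1)+1\big).$$

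**Theorem 4.6 (Privacy Guarantee).** If $\mathcal M$ is $(\sqrt p\,L^{-C},\exp(-L^C))$-DP, then DITTO is $(\varepsilon,\delta)$-DP for every sample and every adaptive analyst.

*Proof.* Fix neighbors $D,D'$, the analyst's coins, and DITTO's coins for chunks, orderings and shifts.

**Empty families.** Modify both executions to use mean $0$ whenever $\mathcal G_t(D)$ or $\mathcal G_t(D')$ is empty. Outside the event in (3), a wrapper that has not halted has $g_t\le u-1$ on its own input. It then has $g_t\le u$ on the other input, so both families are nonempty. The modification thus changes each view by at most $\beta$ in total variation.

**Releases.** Let $Y$ be the transcript of all outputs of $\mathcal M$ and of the modified wrapper, with the halting test switched off. There are at most $k=O(\Lambda^3/p)$ calls to $\mathcal M$. By Lemma 4.5, Theorem 3.4 applies with

$$\zeta=O(k\varepsilon_0^2+\rho^2L\Lambda^2)=O(L^{3-C}).$$

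For large $C$, the two laws of $Y$ are $(\varepsilon/2,2\beta)$-indistinguishable.

**Halting.** The transcript $Y$ determines the submitted functions and is independent of the Laplace variables. Let $w_D(\tau\mid Y)$ be the conditional probability of halting at time $\tau$. By Theorem 3.3 and Lemma 4.5, $w_D\le e^{\varepsilon/2}w_{D'}$. For any event $O$,

$$\Pr_D[(\tau,Y)\in O]\le e^{\varepsilon/2}\,\mathbb E_D\sum_\tau w_{D'}(\tau\mid Y)\mathbf 1[(\tau,Y)\in O]\le e^{\varepsilon}\Pr_{D'}[(\tau,Y)\in O]+4\beta .$$

The last step holds because the sum is a $[0,1]$-valued function of $Y$.

**Post-processing.** The modified view is a function of $(\tau,Y)$. Undoing the modification raises the additive term to at most $8\beta\le\delta$. ∎

**Theorem 4.7 (Utility Guarantee).** Let $\mathcal M$ be $(\sqrt p\,L^{-C},\exp(-L^C))$-DP. In the sample model with rate $p$, for every $Q$, $D$, analyst and $\alpha\ge1$,

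$$\mathbb E\,\#\{q:\ |\mathrm{ans}(q)-q(D)|>3K\alpha\}\ \le\ O(\Lambda^4/p)\cdot\nu(\alpha)+\delta/R^2 .$$

*Proof.* No error exceeds $2R$, and $\nu$ is nonincreasing. After rounding $\alpha$ up, it suffices to take $\alpha=2^i$ with $0\le i\le\lceil\log_2R\rceil$ and to count errors above $(K+1)\alpha$.

**Ideal execution.** Draw one Gaussian noise vector in advance for each filter and each $q\in Q$. In the *ideal execution* the wrapper never halts, and it averages $f_q(D_I)$ over all $I$ of size at most $u$. Each filter then has a well-defined response to every query outside its training list, whatever the analyst does.

Fix a scale. Let $V_\ell$ consist of the queries of $Q\setminus(\mathrm P_1\cup\dots\cup\mathrm P_{\ell-1})$ on which the first $\ell-1$ filters abstain, and let $N_\ell=|V_\ell|$. Condition on the earlier chunks and on all the randomness of those filters. This fixes $V_\ell$ and leaves $\mathrm P_\ell$ a uniform subset of the remaining queries.

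Given also $|\mathrm P_\ell\cap V_\ell|$, the training list of filter $\ell$ is the start of a uniform ordering of $V_\ell$. So Lemmas 4.2–4.4 apply with $V=V_\ell$. Every query that later reaches this filter lies in $V'$, and so does $V_{\ell+1}$.

**Failures.** Say that the filter *fails* if one of the following occurs.

1. $N_\ell\ge B$ but $m<pN_\ell/(32r)$.
2. $m\ge1$, $N_\ell/m\le B$, and some $J$ with $|J|\le h$ has $\sum_{q\in V'}\|f_q(D)-f_q(D_J)\|_2^2>\rho^2/(4F)$.
3. One of its Gaussian noise coordinates exceeds $1/100$ in magnitude.

Each event has conditional probability at most $\beta$.

For the first, $N_\ell\ge B$ implies $|\mathrm P|\ge r$. Hence $|\mathrm P_\ell\cap V_\ell|$ is hypergeometric with mean at least $pN_\ell/(2r)\ge80\Lambda$. By the Chernoff bound without replacement (Hoeffding, 1963), it is at least half its mean except with probability $\beta$. In that case $m$ is at least a sixteenth of the mean.

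For the second, group privacy lets us apply Lemma 4.4 to each $D_J$ with $\eta=h\varepsilon_0$ and $\delta'=2h\delta_0$. There are at most $(n+1)^h=e^{O(L^2)}$ sets $J$. With $\gamma=\beta/(6S(n+1)^h)$, the total failure probability is at most

$$\beta/2+14S(n+1)^h\delta_0/\varepsilon_0\le\beta .$$

Otherwise each sum is at most $400h^2\varepsilon_0^2B\ln(2/\gamma)=O(L^{6-2C})$, which is below $\rho^2/(4F)$ for large $C$.

For the third, each of at most $3SR$ coordinates is too large with probability at most $2e^{-18\Lambda}$.

A filter with $m\ge1$ that does not fail satisfies

$$N_\ell/m\le B\qquad\text{and}\qquad\|y-f_q(D)\|_\infty\le1/50\ \text{ for all }q\in V'. \tag{5}$$

**Coupling.** Each filter submits each score at most once. If no filter fails, the triangle inequality shows that the empty set is $t$-stable at every time. Then every set is $t$-stable and $g_t(D)=0$. Outside the event in (3), the wrapper therefore does not halt, and by induction the real and ideal executions coincide. They differ with probability at most $(3F+1)\beta$.

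**Queries without a value.** Consider the scale $\sigma=K\alpha$, and let $c^*(q)=\lfloor q(D)/\sigma+s\rfloor$. An offline answer within $\alpha$ of $q(D)$ gets a label other than $c^*(q)$ with probability at most $1/K$ over the shift. So the average of $\kappa$ over the shift is at most $m/K+\nu(\alpha)$.

By (5), a filter that does not fail returns a value whenever $f_q(D)_{c^*(q)}\ge1/16$. When $N_\ell\ge B$, Lemma 4.3 therefore bounds the conditional expectation of $N_{\ell+1}$ by

$$\frac{320\ln(3SR)}K\,N_\ell+320\cdot\frac{32r}p\big(\nu(\alpha)\ln(3SR)+1\big)+3\beta S\ \le\ \frac{N_\ell}2+O(\Lambda^2/p)\,\nu(\alpha)+3\beta S .$$

Here we used $320\cdot32r/p\le B/4\le N_\ell/4$.

Put $X_\ell=N_\ell\mathbf 1[N_\ell\ge B]$. Since $N_\ell$ is nonincreasing, $\mathbb EX_\ell$ obeys the same recurrence. As $2^{-r}\le\beta$,

$$\mathbb E X_{r+1}\le O(\Lambda^2/p)\,\nu(\alpha)+7\beta S .$$

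If $N_{r+1}<B$, the reserve serves every remaining query. So at most $X_{r+1}$ queries have no value at scale $K\alpha$.

**Wrong values.** For a filter at a scale $\sigma\le K\alpha$, let

$$Z=\{(q,c):|\mathrm{val}(c)-q(D)|>\alpha+\sigma\}.$$

An offline answer produces a pair in $Z$ only if its error exceeds $\alpha$. By (5), a filter that does not fail returns label $c$ only if $f_q(D)_c\ge1/32-1/50>1/100$. By Lemma 4.2, the expected number of pairs in $Z$ that it returns without failing is at most $100B\nu(\alpha)$.

Each reserve call errs by more than $\alpha$ with conditional probability at most $\nu(\alpha)$. Together, all filters and reserves contribute $O(FB)\nu(\alpha)=O(\Lambda^4/p)\nu(\alpha)$.

**Total.** An error above $(K+1)\alpha$ requires either a missing value at scale $K\alpha$ or a wrong value at a scale no larger. Add the two bounds, and charge $S$ errors when a filter fails or the event in (3) occurs. The additive terms sum to at most $(3F+8)\beta S\le\delta/R^2$. ∎

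**Theorem 4.8 (Random Order).** There is an absolute constant $C'$ with the following property. For every $(L^{-C'},\exp(-L^{C'}))$-DP offline mechanism there is an $(\varepsilon,\delta)$-DP online mechanism, using no predictions, such that in the random-order model, for every $Q$, $D$ and $\alpha\ge1$,

$$\mathbb E\,\#\{q:\ |\mathrm{ans}(q)-q(D)|>3K\alpha\}\le O(\Lambda^5)\,\nu(\alpha)+\delta/R^2 .$$

*Proof.* Answer the first query with $\mathcal M$. For $i=0,1,\dots$, answer the queries in positions $(2^i,2^{i+1}]$ with a fresh copy of DITTO whose sample is the first $2^i$ arrivals. Give each copy the budget $(\varepsilon,\delta)/(\lceil\log_2S\rceil+1)$.

This replaces $L$ by $O(L^2)$ and $\Lambda$ by $O(\Lambda)$, so $\mathcal M$ is private enough for large $C'$. The copies run one after another, and sequential composition gives privacy.

Condition on the set of queries that have arrived by the end of phase $i$. The first $2^i$ arrivals are a uniform subset containing at least half of them. This set is contained in $Q$, so its error profile is at most $\nu$. Apply Theorem 4.7 with $p=1/2$ and sum over the phases. ∎

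## 5 Consequences

**Corollary 5.1 (Standard Error Measures).** There is an absolute constant $C''$ such that every $(\sqrt p\,L^{-C''},\exp(-L^{C''}))$-DP offline mechanism $\mathcal M$ yields $(\varepsilon,\delta)$-DP online mechanisms with the following guarantees for all $Q$ and $D$. They hold in the sample model, and in the random-order model with $p=1/2$.

1. Let $\alpha\ge1$. If $\mathcal M(W,D)$ has maximum error at most $\alpha$ with probability $2/3$ for every $W\subseteq Q$, the online maximum error is $O(\alpha\log(3SR))$ with probability $1-\delta$.
2. If $\mathcal M(W,D)$ has expected total squared error at most $\mathcal E$ for every $W\subseteq Q$, the online expected total squared error is at most $\Lambda^{O(1)}(\mathcal E/p+1)$.

*Proof.* For the first part, replace $\mathcal M$ by the coordinatewise median of a large constant times $\Lambda$ runs. Its privacy cost is absorbed by $C''$. By a Chernoff bound it has $\nu(\alpha)\le e^{-c\Lambda}$, with $c$ as large a constant as we like. Apply Theorem 4.7 or 4.8 with $\delta/2$, followed by Markov's inequality.

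For the second part, $4^i\nu(2^i)\le\mathcal E$ for every $i$. Errors up to $3K$ contribute at most $9K^2S$. Errors in $(3K2^i,3K2^{i+1}]$ occur only for $2^i\le R$, and contribute at most $36K^2(O(\Lambda^5/p)\mathcal E+\delta)$ in expectation. There are $O(\Lambda)$ such ranges. Multiplying all queries by $S$ beforehand at most doubles $\Lambda$, and divides the additive terms by $S^2$ in the original units. ∎

**Comparison with the Offline Optimum.** Let $\mathcal M(W,\cdot)$ be a near-optimal offline mechanism for $W$, in the worst case over datasets, at the privacy level of Corollary 5.1. A mechanism for $Q$ restricts to each $W\subseteq Q$, so the optimum for $W$ is at most the optimum for $Q$. DITTO therefore competes with the best mechanism designed for $Q$, without knowing $Q$.

For linear queries, the squared error of the Gaussian Matrix Mechanism scales as $\ln(1/\delta_0)/\varepsilon_0^2$. So in random order, DITTO has total squared error $L^{O(1)}(\mathcal E_{\mathrm{MM}}+1)$, where $\mathcal E_{\mathrm{MM}}$ is the optimal offline Matrix Mechanism's error at the *same* $(\varepsilon,\delta)$. This bound has no term for unpredicted queries and no dependence on $|\mathcal X|$.

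**Corollary 5.2 (Prefix Queries).** For some constant $c>0$ and all large $n$, a $(1,1/(30n))$-DP online mechanism answers any $2^{n^c}$ prefix queries in random order with maximum error $n/100$, with probability $0.99$.

*Proof.* Here $R=n$ and $L=O(n^c)$. Use Theorem 3.5(1) with $\varepsilon_0=L^{-C''}/2$ and $\alpha=L^{-2}$. For small $c$ we have $\alpha^3\varepsilon_0n\ge\sqrt n$, so that mechanism handles $2^{n^c}$ queries. By Corollary 5.1(1), the online error is $O(n/L)$. ∎

**Proposition 5.3 (The Exponent of $p$).** For every fixed $\gamma\in(0,1/2]$, Corollary 5.1(1) becomes false in the sample model if $\sqrt p$ is replaced by $p^{1/2-\gamma}$.

*Proof.* Let $\varepsilon=1$ and $\delta=1/(30n)$. Take any sequence of $k=O(n^2)$ prefix queries, with $k$ as in Theorem 3.5(2). Add $999k$ copies of the constant query, and let the sample be a single query, so that $p=1/(1000k)$.

The stronger statement would allow $\varepsilon_0\ge n^{-1+2\gamma}/\mathrm{polylog}(n)$. At that level, Theorem 3.5(1) gives offline error $n^{1-\gamma/2}$. The online error would then be $o(n)$ with probability $1-\delta$.

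The sample is a constant query with probability $0.999$. Running the mechanism with that sample, which requires no knowledge of the sequence, therefore fails with probability at most $\delta/0.999$. This contradicts Theorem 3.5(2). ∎

**Predictions with Zero Overlap.** Suppose a past log and the current workload are equally many independent draws from one distribution. Then the log is a uniform half of their union. Theorem 4.7 applies to that union with $p=1/2$, however the current queries are ordered. This covers query templates with continuous parameters, where no logged query ever recurs.

**Robustness to Bad Predictions.** For counting queries, spend half the budget on independent Gaussian answers, all within some $w$ of the truth with high probability. Project each DITTO answer onto the interval of radius $w$ around the corresponding Gaussian answer. On that event the projection never increases an error, and every error is at most $2w$, whatever the prediction and the order.

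## 6 Conclusion

For constant $\varepsilon$, random order or a constant-rate sample makes online private query answering as easy as offline answering, up to polylogarithmic losses. This holds for every offline mechanism and for arbitrary bounded queries.

The reduction has three limitations. It needs the output probabilities of $\mathcal M$ and enumerates exponentially many batches. The offline benchmark runs at a stricter privacy level, with a slack that is polynomial in $1/\varepsilon$. The online mechanism satisfies approximate DP even when $\mathcal M$ satisfies pure DP. It also remains open whether a prediction that is a polynomial-size superset of the stream can replace a random sample.

## 7 Impact Statement

This work is theoretical and uses no personal data. Its privacy guarantee protects the dataset. The sample queries are treated as public, so a sensitive query log would need separate protection.

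## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS 2023. arXiv:2304.09167.
- N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.
- B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA 2017. arXiv:1604.04618.
- C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
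- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. NeurIPS 2023.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- H. Kaplan, D. Naori, D. Raz. Competitive analysis with a sample and the secretary problem. SODA 2020.
- C. Li, M. Hay, V. Rastogi, G. Miklau, A. McGregor. Optimizing linear counting queries under differential privacy. PODS 2010.
- E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. 2025. arXiv:2503.19268.
- A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.
- P. Mundra, A. Sealfon, Z. Sun, Q. C. Liu. LAPRAS: Learning-Augmented PRivate Answering for linear query Streams. ICML 2026. arXiv:2605.01960.
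- M. Naor, K. Nissim, U. Stemmer, C. Yan. Private everlasting prediction. NeurIPS 2023.
- A. Nikolov, H. Tang. Private online release of adaptive linear queries. 2026. arXiv:2611.05602.
- A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. STOC 2026. arXiv:2605.08358.
- J. Whitehouse, A. Ramdas, R. Rogers, Z. S. Wu. Fully-adaptive composition in differential privacy. ICML 2023.
- C. Yan. Private prediction via shrinkage. 2026. arXiv:2602.05219.

## A Theoretical Analysis

### A.1 Proof of Lemma 4.1 (Transfer)

Fix $t$ and put $Y_j=\varphi(U_j,H_t,\pi_j)$. We compute conditional means in two directions.

**Forward.** Given $z$ and $\pi_1,\dots,\pi_{j-1}$, the query $\pi_j$ is uniform on $V\setminus U_{j-1}$. This set contains $V'$ and has at most $N$ elements. So the forward conditional means of the $Y_j$ sum to at least $\mathrm{Out}_t/N$.

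**Backward.** Let $\mathcal F_j$ be generated by $H_t$ and $\pi_{j+1},\dots,\pi_N$. These $\sigma$-algebras grow as $j$ decreases. The set $U_j$ is $\mathcal F_j$-measurable, and $Y_j$ is $\mathcal F_{j-1}$-measurable.

If we condition further on $\pi_1,\dots,\pi_{2m}$ and $z$, then $\pi_j$ is uniform on $U_j\setminus U_{2m}$, which has more than $m$ elements. Thus $\Pr[\pi_j=q\mid\mathcal F_j]\le1/m$ for $q\in U_j\setminus U_t$, and this probability is $0$ for other $q$. So the backward conditional means sum to at most $\mathrm{In}_t/m$.

Both sums of conditional means have expectation $\mathbb E\sum_jY_j$. This proves the first claim.

**Concentration.** A $[0,1]$-valued variable $Y$ with mean $M$ has $\mathbb Ee^{Y}\le e^{2M}$ and $\mathbb Ee^{-Y}\le e^{-M/2}$, by convexity. Apply the second inequality successively to $Y_j/a$ in the forward direction, and the first in the backward direction. By Markov's inequality, each of

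$$\frac{\mathrm{Out}_t}N\le2\sum_jY_j+2a\ln\frac1\gamma,\qquad\sum_jY_j\le\frac{2\,\mathrm{In}_t}m+a\ln\frac1\gamma$$

fails with probability at most $\gamma$. Combining them proves the second claim. ∎

### A.2 Proof of Lemma 4.4 (Stability)

**Removing $\delta'$.** For each $W$, let $\mu_W$ and $\mu_W'$ be the laws of $\mathcal A(W,D)$ and $\mathcal A(W,D')$. Clip $\mu'_W$ pointwise to $[e^{-\eta}\mu_W,e^\eta\mu_W]$. This removes at most $\delta'$ mass and adds at most $\delta'$ mass. The resulting total mass lies in both $[e^{-\eta},e^\eta]$ and $[1-\delta',1+\delta']$. Normalizing gives a distribution $\mu_W''$ with

$$e^{-2\eta}\mu_W\le\mu''_W\le e^{2\eta}\mu_W,\qquad\|\mu_W''-\mu'_W\|_1\le3\delta' .$$

Define $\Phi''$ and $f''_q$ as in Section 4.1.1, with the experiment's labels drawn from $\mu''_W$. Write $\Phi=\Phi_D$. The two experiments have the same null histories, and $e^{-4\eta}\Phi\le\Phi''\le e^{4\eta}\Phi$.

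**Total divergence along a history.** Fix $j$ and condition on $U_j$. Let $\xi_t$ be the likelihood ratio of $H_t$ under $\mu''$ against $\mu$. It is a martingale with values in $[e^{-2\eta},e^{2\eta}]$. Its next increment has conditional variance $\xi_t^2\chi_{t,j}$, where

$$\chi_{t,j}=\sum_{q,c}\frac{\big(\Phi''(q,c\mid U_j,H_t)-\Phi(q,c\mid U_j,H_t)\big)^2}{\Phi(q,c\mid U_j,H_t)}$$

and $0/0=0$. Martingale increments are orthogonal, so for every $t_0$,

$$\mathbb E\Big[\sum_{t\ge t_0}\chi_{t,j}\ \Big|\ H_{t_0}\Big]\le e^{4\eta}(e^{2\eta}-e^{-2\eta})^2\le a,\qquad a:=25\eta^2 .$$

We now use Khasminskii's moment argument. Each $\chi_{t,j}$ is a function of $H_t$. Summing out the last index repeatedly gives

$$\mathbb E\Big(\sum_t\chi_{t,j}\Big)^k\le k!\sum_{t_1\le\dots\le t_k}\mathbb E\,[\chi_{t_1,j}\cdots\chi_{t_k,j}]\le k!\,a^k .$$

Hence $\mathbb E\exp(\sum_t\chi_{t,j}/(2a))\le2$. Except with probability $m\gamma$,

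$$\sum_t\chi_{t,j}\le2a\ln(2/\gamma)\quad\text{for every }j. \tag{6}$$

**Comparing $f_q(D)$ with $f''_q$.** Take

$$\varphi(U,H,q)=m^2\sum_c\big(\Phi''(q,c\mid U,H)-\Phi(q,c\mid U,H)\big)^2 .$$

By (1), $\varphi\le(e^{4\eta}-1)^2\le a$ and $\sum_q\varphi(U_j,H_t,q)\le m\chi_{t,j}$. So (6) gives $\sum_t\mathrm{In}_t\le2am^2\ln(2/\gamma)$.

Apply Jensen's inequality to (2), and then Lemma 4.1 for each $t$. Except with total probability $3m\gamma$,

$$\sum_{q\in V'}\|f_q(D)-f''_q\|_2^2\le\frac1{m^2}\sum_t\mathrm{Out}_t\le\frac{4N}{m^2}\cdot3am\ln\frac2\gamma=300\,\eta^2\,\frac Nm\ln\frac2\gamma . \tag{7}$$

**Comparing $f_q''$ with $f_q(D')$.** For two joint laws $\omega,\omega'$ of a history and a next pair, the triangle inequality gives

$$\sum_H\omega(H)\,\|\omega(\cdot\mid H)-\omega'(\cdot\mid H)\|_1\le2\|\omega-\omega'\|_1 .$$

This remains true with our convention for null histories. The actual law of $H_t$ given $U_j$ is at most $e^{2\eta}$ times its law under $\mu''$. Therefore

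$$\mathbb E\,\|\Phi''(\cdot\mid U_j,H_t)-\Phi_{D'}(\cdot\mid U_j,H_t)\|_1\le6e^{2\eta}\delta'\le7\delta' .$$

Lemma 4.1 with $\varphi=\sum_c|\Phi''-\Phi_{D'}|$ now yields $\mathbb E\sum_{q\in V'}\|f''_q-f_q(D')\|_1\le7N\delta'$. By Markov's inequality, this sum is at most $\eta$ except with probability $7N\delta'/\eta$.

Combine this with (7), using the triangle inequality in $\ell_2(V'\times\Gamma)$. The distance between the two collections of scores is at most

$$\sqrt{300}\,\eta\sqrt{(N/m)\ln(2/\gamma)}+\eta\le20\eta\sqrt{(N/m)\ln(2/\gamma)} .\qquad∎$$

### A.3 Proof of Lemma 4.5 (Wrapper Sensitivity)

Let $D$ and $D'$ differ in position $i$. Then $D_J=D'_J$ whenever $i\in J$. So if $I$ is $t$-stable for one dataset, $I\cup\{i\}$ is $t$-stable for the other. This proves the first claim.

Let $\Pi_t=\mathcal G_t(D)\times\mathcal G_t(D')$. For $(I,I')\in\Pi_t$, the set $J=I\cup I'\cup\{i\}$ has size at most $h$. Hence

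$$d_t(D_I,D'_{I'})\le d_t(D_I,D_J)+d_t(D'_J,D'_{I'})\le2\rho. \tag{8}$$

The sets $\Pi_t$ shrink with $t$ and have size at most $(n+1)^{2u}$. Group the times with $\Pi_t\ne\emptyset$ by the value of $\lfloor\log_2|\Pi_t|\rfloor$. There are at most $2u\log_2(n+1)+1$ groups. In a group starting at time $t_0$, Jensen's inequality gives

$$\|v_t(D)-v_t(D')\|_2^2\le\frac2{|\Pi_{t_0}|}\sum_{(I,I')\in\Pi_t}\|f_t(D_I)-f_t(D'_{I'})\|_2^2 .$$

Sum over the times in the group. Each pair in $\Pi_{t_0}$ contributes at most $4\rho^2$ to the double sum, by (8) at the last time it belongs to $\Pi_t$. Each group therefore contributes at most $8\rho^2$. ∎
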